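# How Much Public Data Does Locally Private Classification Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

We characterize the number of public labeled records needed for classification under local differential privacy (LDP). The result covers every model with bounded densities, provided that the public records follow the target distribution or are obtained from it through a known channel. The answer is the length of the longest *plateau* of the model, an initial range of sample sizes over which a Bayes learner gains almost nothing although much remains to be learned. A protocol whose public sample ends on a plateau fails. Conversely, if no plateau reaches $m$, then $(1+o(1))m$ public records suffice with quasi-polynomially many private users, and $m^{1+\xi}$ suffice with polynomially many, for any fixed $\xi>0$. The risk bounds match up to a vanishing additive term, and the trade-off between the two sample sizes cannot be improved in general. The main tool shows that private users can remove nearly all the variance of any U-statistic whose order is smaller than the public sample size.

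## 1. Introduction

Under local differential privacy (Kasiviswanathan et al., 2011; Duchi et al., 2018), each user randomizes a record before anyone else sees it. In high dimensions this can turn a polynomial sample size into an exponential one. A common remedy is to add a few public records, for instance from users who waive their privacy.

Ma and Yang (2024) asked when labeled public data helps LDP learning, and answered the question for Hölder regression functions under posterior drift. Their minimax rate is the better of the rates of the two samples used separately. In other problems the samples together achieve what neither can alone (Beimel et al., 2020). These findings concern particular problems, and they leave three general questions open.

*1. Given an arbitrary model, how many public records does LDP classification need?*

*2. Does one method attain this number for all models?*

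*3. Can the method be tuned without further public data?*

Our answers are as follows.

- For the first question, we introduce the *plateau modulus* $\omega(m,\delta)$. It is the largest excess risk forced by a prior under which $m$ public records and one target record move the predictive distribution of a new record by at most $\delta$. Let $\mathfrak R$ be the minimax excess risk with $n_Q$ public records and $n_P$ private users, and let $N=n_P\varepsilon^2\ge1$. We prove that for all $1\le m<n_Q$,
$$
\omega(n_Q,N^{-2})-21N^{-1/2}\;\le\;\mathfrak R\;\le\;\omega(m,\delta)+\delta . \tag{1}
$$
The upper bound requires $N\ge(4n_QB/\delta)^{C\Lambda}$, where $B$ bounds the densities, $C$ is an absolute constant, and
$$
\Lambda=\frac{\log(4n_QB)}{\log(n_Q/m)} . \tag{2}
$$
This requirement involves neither the dimension nor the entropy of the model. Thus public data only has to produce a very small advantage in prediction, and private users can do the rest.

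- For the second question, we give a protocol that estimates the expectation of any bounded function of $m$ records. Public data alone needs about $m/\tau^2$ records for accuracy $\tau$. With private users, any $n_Q>m$ is enough, and the same public sample serves a long adaptive sequence of such functions. A general learner built on these estimates attains (1).

- For the third question, we show that the model and the channel can be selected from the data at no cost in public records.

As an illustration, take trees with $d$ leaves on $d$ features and polynomially many private users. General decision trees need order $d\log d$ public labels, as many as with no private users. For oblivious trees the need falls from order $d$ to roughly $\sqrt d$.

Section 2 reviews earlier work. Section 3 gives the setting and the protocol, and Section 4 the main theorems. Section 5 treats model selection, Section 6 examples, and Section 7 limitations. Proofs are in Appendix A.

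## 2. Related Work

### 2.1 Private Learning with Public Data

In the central model, Alon et al. (2019) bound the public sample size through the VC dimension. For several estimation and optimization problems, one of the two samples used alone is already rate optimal (Bassily et al., 2020; Lowy et al., 2024; Setlur et al., 2025).

In the local model, the Hölder classification rate of Berrett and Butucea (2019) was extended to public data by Ma and Yang (2024), and to heterogeneous servers by Auddy et al. (2024). Daniely and Feldman (2019) and Su et al. (2023) study unlabeled public data. Beimel et al. (2020) combine local users with a small trusted curator. They construct tasks that need both, and ask which tasks benefit in general. We treat that question for classification when the small sample is public. We know of no earlier general characterization in this setting.

### 2.2 Local Privacy and Statistical Queries

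Without public data, sequentially interactive LDP is polynomially equivalent to the statistical query model (Kasiviswanathan et al., 2011). Its complexity was characterized by Blum et al. (1994), Feldman (2017), and Chen and Rakhlin (2025). Our learner follows Feldman's scheme of reducing learning to a sequence of tests with a relative entropy potential. Reductions from learning to refutation (Vadhan, 2017; Kothari and Livni, 2018) are similar in spirit. All these reductions lose polynomial factors in the sample size. Here the private users bear that loss and the public sample does not.

Closest to our main tool are Blum et al. (2003) and Feldman and Ghazi (2017), who simulate a query on $m$ records by queries on single records. Under our density bound, their cost is of order $B^{m-1}$, and parities show that exponential cost is unavoidable. We show that one public sample of size $(1+\xi)m$ makes the cost quasi-polynomial.

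### 2.3 Techniques

We use the decomposition of Hoeffding (1948). Correcting its low-order terms is the idea behind higher-order influence functions (Robins et al., 2008) and semi-supervised U-statistics (Kim et al., 2024). Our correcting polynomial is of classical Meixner type. The approximation by boxes is the weak regularity argument of Frieze and Kannan (1999). Random rounding as a way to reuse one sample goes back to Saks and Zhou (1999), and appears in learning in Impagliazzo et al. (2022). The lower bound uses the transcript factorization of Duchi et al. (2018) and Joseph et al. (2019).

## 3. Locally Private Extrapolation of Public Data

### 3.1 Problem Setting

All spaces are standard Borel. We write $Pg=\int g\,dP$, and $P^k$ for the $k$-fold product. Total variation and Kullback–Leibler divergence are denoted by $\mathrm{TV}$ and $\mathrm{KL}$.

A record is $z=(x,y)\in\mathcal Z=\mathcal X\times\{0,1\}$. A classifier is a measurable $f:\mathcal X\to[0,1]$, read as the probability of predicting $1$. Its risk is $\mathcal R_P(f)=\mathbb E_P|Y-f(X)|$. The Bayes risk is $\mathcal R_P^*$, and the excess risk is $\mathcal E_P(f)=\mathcal R_P(f)-\mathcal R_P^*$. A *model* is any nonempty set $\mathcal P$ of distributions on $\mathcal Z$.

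**Assumption 1 (Bounded density).** There are a known probability measure $\nu$ and a number $B\ge2$ such that $P\le B\nu$ for all $P\in\mathcal P$.

If the marginal $P_X$ is known, this holds with $B=2$ for any class of regression functions. If $P_X$ is unknown but has density at most $\bar c$ on $[0,1]^d$, it holds with $B=2\bar c$.

**Assumption 2 (Public channel).** The public distribution is $Q=P\Gamma$, where $\Gamma$ is a known Markov kernel from $\mathcal Z$ to a space $\mathcal W$.

The main case is $Q=P$. Other kernels flip labels, erase labels or features, or publish a record with a probability that depends on its value.

There are $n_P$ users with independent records from $P$, and an independent public sample $D\sim Q^{n_Q}$. Throughout, $0<\varepsilon\le1$ and $N=n_P\varepsilon^2$.

**Definition 1 (Local differential privacy).** The curator sees $D$ and draws a random seed. The users then send one message each, in turn. The law of a message may depend on the sender's record, $D$, the seed, and earlier messages. The protocol is $\varepsilon$-LDP if changing the sender's record changes the probability of any set of messages by a factor of at most $e^\varepsilon$.

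The minimax excess risk is
$$
\mathfrak R(n_P,n_Q)=\inf\sup_{P\in\mathcal P}\mathbb E\,\mathcal E_P(\hat f),
$$
where the infimum is over such protocols and over classifiers $\hat f$ computed by the curator.

All priors $\mu$ on $\mathcal P$ are finitely supported. For $m\ge0$, put
$$
W_P=Q^m\otimes P\otimes P,\qquad W_\mu=\mathbb E_\mu W_P,\qquad \bar P=\mathbb E_\mu P .
$$
Let $W_\mu^-$ be the marginal of $W_\mu$ on all coordinates but the last.

**Definition 2 (Plateau modulus).** The *gain* and the *regret* of a prior are
$$
G_\mu(m)=\mathrm{TV}(W_\mu,\,W_\mu^-\otimes\bar P),\qquad
\Delta(\mu)=\inf_f\mathbb E_\mu\mathcal E_P(f)=\mathcal R^*_{\bar P}-\mathbb E_\mu\mathcal R_P^* .
$$
The plateau modulus is $\omega(m,\delta)=\sup\{\Delta(\mu):G_\mu(m)\le\delta\}$.

The regret is the Bayes excess risk with no data. The gain is the mean distance between the posterior and prior predictive distributions, after $m$ public records and one target record. Privacy plays no part in either quantity. The modulus is nonincreasing in $m$ and nondecreasing in $\delta$.

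### 3.2 Cells from Public Data

Fix $1\le m<M:=n_Q$ and let $c=m/M$. A *query* is a measurable $\phi:\mathcal W^m\times\mathcal Z^2\to[0,1]$, and its *value* is $W_P\phi$. To estimate the value with mean error $\sigma\in(0,1)$, set
$$
k=\Big\lceil\frac{2\log(2/\sigma)}{\log(M/m)}\Big\rceil,\qquad r=k+1,\qquad \rho=\frac{\sigma}{(4MB)^{r}} .
$$

**Averaging.** Let $U(D;z,z')$ be the average of $\phi(D_{i_1},\dots,D_{i_m},z,z')$ over all tuples of distinct indices.

**Extrapolation.** Define a polynomial of degree $k-1$ by
$$
q(\ell)=\sum_{j=1}^k(-1)^{j-1}\binom kj(1-c)^j\prod_{i=1}^{j-1}\Big(1+\frac\ell i\Big). \tag{3}
$$
For commuting symbols $E_1,\dots,E_M$ with $E_i^2=E_i$, expand
$$
q\Big(\sum_{i=1}^M(1-E_i)\Big)=\sum_{J\subseteq\{1,\dots,M\},\ |J|<k}a_J\prod_{i\in J}E_i .
$$
Each linear factor in (3) contributes coefficients of total absolute value at most $2M+1$. Hence $\sum_J|a_J|\le(2M+2)^k\le(4M)^k$.

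Given $z_1,\dots,z_{k-1}\in\mathcal Z$, let $D^J$ be $D$ with the entries in $J$ replaced by independent draws from $\Gamma(z_1,\cdot),\dots,\Gamma(z_{|J|},\cdot)$. Averaging over these draws only, define
$$
\Psi_D(z_1,\dots,z_{k-1},z,z')=\sum_Ja_J\,\mathbb E\,U(D^J;z,z').
$$
The curator knows this function on $\mathcal Z^r$, and $|\Psi_D|\le(4M)^k$.

**Boxes.** Start from $R=\Psi_D/(4M)^k$. While some box $A=A_1\times\dots\times A_r$ has $|\nu^r(R\mathbf 1_A)|>\rho$, replace $R$ by $R-s\rho\mathbf 1_A$, where $s$ is the sign of that integral. Each step lowers $\|R\|^2_{L_2(\nu^r)}$ by at least $\rho^2$, so there are at most $\rho^{-2}$ steps. Denote the signs by $s_t$ and the sides of the boxes by $A_{t,i}$.

For measurability, we always take the first eligible box with sides in a fixed countable generating algebra. By approximation, the final $R$ satisfies $|\nu^r(R\mathbf 1_A)|\le\rho$ for all measurable boxes.

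### 3.3 Privacy Mechanism

Each cell $A_{t,i}$ is assigned $\lceil3r^2\rho^{-4}\varepsilon^{-2}\rceil$ new users. A user with record $Z$ reports $\mathbf 1\{Z\in A_{t,i}\}$ plus Laplace noise of scale $1/\varepsilon$. Every user reports once, so the protocol is $\varepsilon$-LDP.

Let $\hat P(A_{t,i})$ be the mean report, clipped to $[0,1]$. The estimate of the value is
$$
\hat\theta=(4M)^k\rho\sum_ts_t\prod_{i=1}^r\hat P(A_{t,i}),
$$
again clipped to $[0,1]$. For a tolerance $\tau$, the *answer* to the query is
$$
\tau\lfloor\hat\theta/\tau+\xi\rfloor, \tag{4}
$$
where $\xi$ is a new uniform variable on $[0,1)$. All queries use the same public sample.

### 3.4 The Classifier

Fix $\delta\in(0,1)$ and put
$$
\tau=\frac{\delta}{12},\qquad T_0=\Big\lfloor\frac{2(m+2)\log B}{\tau^2}\Big\rfloor+1,\qquad S=\Big\lceil\frac{4B}\delta\log\frac{2T_0}\delta\Big\rceil .
$$
Call a prior *bad* if $\Delta(\mu)>\omega(m,\delta)$. A bad prior has $G_\mu(m)>\delta$. With $W_\nu=(\nu\Gamma)^m\otimes\nu^2$, define for $\mathcal V\subseteq\mathcal P$
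$$
\Phi(\mathcal V)=\inf\{\mathrm{KL}(W_\mu\|W_\nu):\mu\text{ is a bad prior on }\mathcal V\}.
$$

**Algorithm 1.** Start with $\mathcal V=\mathcal P$. While $\mathcal V$ carries a bad prior, and for at most $T_0$ stages, do the following.

1. Choose a bad prior $\mu$ on $\mathcal V$ with $\mathrm{KL}(W_\mu\|W_\nu)\le\Phi(\mathcal V)+\tau^2/2$.
2. Choose a finite union of rectangles $E\subseteq(\mathcal W^m\times\mathcal Z)\times\mathcal Z$ with $W_\mu(E)-(W_\mu^-\otimes\bar P)(E)>\delta$. Write $E_z=\{u:(u,z)\in E\}$.
3. Ask the queries $\phi_1=\mathbf 1_E$ and $\phi_2(u,z')=W_\mu^-(E_{z'})$. For $S$ new independent points $z\sim\nu$, also ask $\phi^z(u,z')=\mathbf 1\{u\in E_z\}$.
4. Remove from $\mathcal V$ every distribution under which some value differs from its answer by more than $\tau$.

Finally, output an $f$ with $\sup_{P'\in\mathcal V}\mathcal E_{P'}(f)\le\omega(m,\delta)$ if there is one, and $f\equiv0$ otherwise.

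Each stage has finitely many possible queries and answers. Only finitely many sets $\mathcal V$ can therefore occur, and all choices can be fixed in advance.

## 4. Theoretical Results

Assumptions 1 and 2 are in force, and $\Lambda\ge1$ is given by (2).

### 4.1 Minimax Lower Bound

**Theorem 1.** For every $n_Q\ge0$, prior $\mu$, and $\varepsilon$-LDP protocol,
$$
\mathbb E_\mu\mathbb E\,\mathcal E_P(\hat f)\ge\Delta(\mu)-G_\mu(n_Q)-20\sqrt{N\,G_\mu(n_Q)} .
$$
Consequently, $\mathfrak R(n_P,n_Q)\ge\omega(n_Q,\delta)-\delta-20\sqrt{N\delta}$ for all $\delta>0$.

The choice $\delta=N^{-2}$ gives the left side of (1). The proof also covers fully interactive protocols with discrete messages, in which users speak repeatedly and the whole transcript is $\varepsilon$-private in each record.

### 4.2 Risk of the Proposed Classifier

**Theorem 2 (Simulation).** Let $1\le m<n_Q$ and $\tau,\beta\in(0,1)$. Consider any randomized algorithm that asks at most $T$ adaptive queries. Answer them by (4), with $\sigma=\beta\tau/T$. This takes at most
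$$
\varepsilon^{-2}\big(8n_QBT/(\beta\tau)\big)^{21\Lambda}
$$
users. For every $P\in\mathcal P$, the run coincides with probability at least $1-\beta$ with an ideal run that is independent of $D$ and in which every answer is within $\tau$ of its value.

When $Q=P$, these are the queries that could be answered privately if every user held $m+2$ records. A single public batch can thus stand in for a batch at every user.

**Theorem 3.** There is an absolute constant $C$ such that the following holds. Let $1\le m<n_Q$, $\delta\in(0,1)$, and $N\ge(4n_QB/\delta)^{C\Lambda}$. Then Algorithm 1 has an $\varepsilon$-LDP implementation such that, for every $P\in\mathcal P$,
$$
\mathcal E_P(\hat f)\le\omega(m,\delta)\quad\text{with probability at least }1-\delta .
$$
In particular, $\mathfrak R(n_P,n_Q)\le\omega(m,\delta)+\delta$.

Now consider a sequence of problems indexed by $d\to\infty$, with $B$ and $m\ge1$ bounded by polynomials in $d$. Call a sequence quasi-polynomial if it is at most $\exp((\log d)^{O(1)})$.

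**Corollary 4 (Characterization).** Fix $\alpha\ge0$.

1. If $\limsup\mathfrak R(n_P,m)\le\alpha$ for some polynomial $N$, then $\limsup\omega(m,\delta)\le\alpha$ for some polynomial $1/\delta$. The same holds with "quasi-polynomial" in both places.
2. If $\limsup\omega(m,\delta)\le\alpha$ for some quasi-polynomial $1/\delta$, then $\limsup\mathfrak R(n_P,\lceil(1+1/\log d)m\rceil)\le\alpha$ for some quasi-polynomial $N$.
3. If $\limsup\omega(m,\delta)\le\alpha$ for some polynomial $1/\delta$, then for each fixed $\xi>0$, $\limsup\mathfrak R(n_P,\lceil d^\xi m\rceil)\le\alpha$ for some polynomial $N$.

For quasi-polynomial private budgets, the plateau length therefore determines the public sample size, including its leading constant when $m\to\infty$. For polynomial budgets it determines the exponent. The target risk $\alpha$ is the same on both sides.

### 4.3 Necessity of the Trade-off

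The private cost in Theorem 3 grows as $n_Q$ approaches $m$. For general models this cannot be avoided.

**Theorem 5.** Take integers $j\ge4$, $m\ge j$, and $n_Q\ge2jm$, and a power of two $B\ge4n_Q$. Let $\delta=(m/n_Q)^{3j}$. There is a model with density bound $B$ and $Q=P$ such that $\omega(m,\delta)\le10^{-3}$, but
$$
\mathfrak R(n_P,n_Q)\ge1/10\qquad\text{whenever }1\le N\le10^{-7}\,\delta^{-\Lambda/12}.
$$

For example, fix $\xi\in(0,1]$ and take $n_Q=\lceil m^{1+\xi}\rceil$, $B\le8n_Q$, and $j=\lceil4/\xi\rceil$. For large $m$ we have $1/\delta\ge4n_QB$, so $N$ must exceed $10^{-7}(4n_QB/\delta)^{\Lambda/24}$. In this range only the constant in the exponent of Theorem 3 can be improved.

## 5. Data-driven Model Selection

Algorithm 1 takes the model and the channel as inputs. Both can be chosen by the private users. Consider candidates $(\mathcal P_h,\Gamma_h)$, $h=1,\dots,H$, with common density bound $B$, common public space, and moduli $\omega_h$. The true public distribution $Q$ is now arbitrary.

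**Corollary 6.** Let $1\le m<n_Q$, $\delta\in(0,1)$, and $N\ge(4n_QBH/\delta)^{C'\Lambda}$, where $C'$ is an absolute constant. There is one $\varepsilon$-LDP protocol that satisfies $\mathbb E\,\mathcal E_P(\hat f)\le\omega_h(m,\delta)+3\delta$ for every $h$ such that $P\in\mathcal P_h$ and $\mathrm{TV}(Q,P\Gamma_h)\le\delta/n_Q$.

Suppose that public labels are flipped at two unknown class-dependent rates. A grid of $O(n_Q^2/\delta^2)$ channels then suffices. Write $\eta_P(x)=P(Y=1\mid X=x)$. For noiseless targets, this covers the posterior drift $Q_X=P_X$, $\eta_Q=\varphi(\eta_P)$ considered by Ma and Yang (2024), with an unknown link $\varphi$.

## 6. Examples

### 6.1 Testing and Bias

The modulus can be bounded by two familiar kinds of calculation.

**Proposition 7.**

1. If $Q=P$, then $m^{-1}\mathrm{TV}(\mathbb E_\mu P^m,\bar P^m)\le G_\mu(m)\le2\,\mathrm{TV}(\mathbb E_\mu P^{m+2},\bar P^{m+2})$ for $m\ge1$.
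2. Suppose all $P\in\mathcal P$ share one marginal $P_X$. Let $\hat\eta$ be any estimator based on $m$ public records, with $|\hat\eta|\le V$. Then
$$
\omega(m,\delta)\le\sup_{P\in\mathcal P}\|\mathbb E\hat\eta-\eta_P\|_{L_2(P_X)}+\sqrt{2V\delta}.
$$

By the first part, the public sample size needed for *learning* is that of a weak *testing* problem. By the second, the public sample only has to make the bias of an estimator small. The variance, even if polynomially large, is paid for by private users.

The second part also shows that Hölder classes in fixed dimension have no long plateaus. Under a uniform marginal and $Q=P$, a one-record histogram of width $h$ has $V=h^{-d}$ and bias polynomial in $h$. Hence $\omega(1,\delta)$ is already polynomially small in $\delta$.

### 6.2 Decision Trees

Let $d=2^p$, let $X$ be uniform on $\{0,1\}^d$, let the labels be noiseless, and let $Q=P$. A tree is *oblivious* if all nodes at the same depth test the same feature.

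**Proposition 8.** Fix $a\ge1$ and $\alpha\in(0,1/4)$. There is $c_a>0$ such that the following hold for large $d$.

1. For decision trees of depth $p$, $\mathfrak R\ge1/4$ if $N\le d^a$ and $n_Q\le c_ad\log d$.
2. For oblivious trees of depth $p$, $\mathfrak R\ge1/4$ if $N\le d^a$ and $n_Q\le c_a\sqrt{d\log d}$.
3. For oblivious trees of depth $p$, $\omega(m,1/(3m))\le\alpha$ at $m=2\lceil4p\sqrt{d/\alpha}\rceil$.

There are at most $(2d)^d$ trees of depth $p$, so $O(d\log d)$ public labels alone give any fixed accuracy. Polynomially many private users therefore save at most a constant factor.

For oblivious trees, $d/2$ public labels alone leave half of the leaves unseen, which forces risk at least $1/4$. With polynomially many private users, Corollary 4 shows that $d^{1/2+\xi}$ labels suffice, and part 2 shows that the exponent $1/2$ is optimal.

## 7. Conclusion and Discussions

Up to a polynomial or quasi-polynomial number of private users, the public data needed for LDP classification is the amount needed to get past every plateau of the model.

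The result has four limitations. First, it is precise in the public sample size and the risk but coarse in the number of private users, so it does not sharpen fixed-dimensional rates. Second, Algorithm 1 is interactive and not computationally efficient in general, although each single query takes only one round. Third, the upper bound does not cover arbitrary posterior drift with noisy targets. Fourth, Theorem 5 uses a large density bound. We do not know whether, for constant $B$, $O(m)$ public records always suffice with polynomially many users.

## Appendix A. Proofs

We use Pinsker's inequality in the form $\mathrm{KL}\ge2\,\mathrm{TV}^2$.

### A.1 Proof of Theorem 1

Take $m=n_Q$ in the definition of $W_\mu$, and write $G=G_\mu(n_Q)$. Let $\pi$ be the transcript, including the seed. Fix $z_0\in\mathcal Z$, and let $\lambda_D$ be the law of $\pi$ given $D$ when every private record equals $z_0$.

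For records $z_1,\dots,z_{n_P}$, the law of $\pi$ has $\lambda_D$-density $\prod_ia_i(D,\pi,z_i)$. Here $a_i$ is the likelihood ratio, of $z_i$ against $z_0$, of what user $i$ sends. Privacy gives $e^{-\varepsilon}\le a_i\le e^\varepsilon$. In a fully interactive protocol the same holds with $a_i$ the product over all messages of user $i$.

We compare two laws of $(P,D,\pi)$. In both, $P\sim\mu$ and $D\sim Q^{n_Q}$. Under $\mathbb P_1$ the private records are drawn from $P$, as in the real experiment. Under $\mathbb P_0$ they are drawn independently from $\bar P$, so $\pi$ is independent of $P$ given $D$.

Suppress $(D,\pi)$ and set $b_i=a_i/\bar Pa_i-1$ and $u_i=Pb_i$. Then
$$
\frac{d\mathbb P_1}{d\mathbb P_0}=\prod_i(1+u_i),\qquad \bar Pb_i=0,\qquad |b_i|\le e^{2\varepsilon}-1\le7\varepsilon,\qquad1+u_i\ge e^{-2}.
$$
The factor $1+u_i$ is itself the likelihood ratio for switching only user $i$ from $\bar P$ to $P$. Hence $\mathbb E_0u_i=0$. Since $-\log(1+u)\le-u+u^2/(1+u)$,
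$$
\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le e^2\sum_i\mathbb E_0u_i^2 .
$$

Let $g_i(D,z,z')=\mathbb E_0[b_i(z)b_i(z')\mid D]$. Conditional independence gives $\mathbb E_0u_i^2=W_\mu g_i$. Also $|g_i|\le49\varepsilon^2$, and $(W_\mu^-\otimes\bar P)g_i=0$ because $\bar Pb_i=0$. Therefore $\mathbb E_0u_i^2\le98\varepsilon^2G$, and
$$
\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le7e\sqrt{NG}\le20\sqrt{NG}.
$$

Finally, let $g(D,z,z')=\mathbb E_0[\,|y'-\hat f(x')|\mid D]\in[0,1]$. Then
$$
\mathbb E_0\mathcal R_P(\hat f)=W_\mu g\ge(W_\mu^-\otimes\bar P)g-G\ge\mathcal R^*_{\bar P}-G .
$$
Passing from $\mathbb P_0$ to $\mathbb P_1$ costs at most $20\sqrt{NG}$. Subtracting $\mathbb E_\mu\mathcal R_P^*$ proves the first claim. Taking the supremum over priors with $G\le\delta$ proves the second. ∎

### A.2 Proof of Theorem 2

**Lemma 9 (Extrapolation).** For every fixed query $\phi$ and every $P$, $\;\mathbb E_D(P^r\Psi_D-W_P\phi)^2\le c^k$.

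*Proof.* Integrate the last two arguments of $\phi$ against $P^2$ and symmetrize in the other $m$. Call the result $\psi$. Then $|\psi|\le1$ and $Q^m\psi=W_P\phi$. Let $U_P(D)=P^2U(D;\cdot,\cdot)$, which is the U-statistic with kernel $\psi$.

Interpret $E_i$ as the operator on $L_2(Q^M)$ that integrates out coordinate $i$. These operators are commuting orthogonal projections. Put $\mathcal L=\sum_i(I-E_i)$. Since $Q=P\Gamma$, the definition of $\Psi_D$ gives
$$
P^r\Psi_D=\big(q(\mathcal L)U_P\big)(D).
$$

The projections $\Pi_J=\prod_{i\in J}(I-E_i)\prod_{i\notin J}E_i$ are mutually orthogonal and sum to $I$. Put $U_\ell=\sum_{|J|=\ell}\Pi_JU_P$. Then $\mathcal LU_\ell=\ell U_\ell$, $U_0=W_P\phi$, and $U_\ell=0$ for $\ell>m$.

Let $\psi_\ell$ be the corresponding component of $\psi$ on its first $\ell$ coordinates. Orthogonality and symmetry give $\binom m\ell\|\psi_\ell\|^2\le\|\psi\|^2\le1$. A fixed $\ell$-set $J$ lies in a fraction $\binom m\ell/\binom M\ell$ of all $m$-sets, so $\Pi_JU_P=\binom m\ell\binom M\ell^{-1}\psi_\ell(D_J)$. Thus
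$$
\|U_\ell\|^2=\binom m\ell^2\binom M\ell^{-1}\|\psi_\ell\|^2\le\binom m\ell\binom M\ell^{-1}\le c^\ell .
$$
It follows that
$$
\|q(\mathcal L)U_P-U_0\|^2\le\sum_{\ell\ge0}\big(q(\ell)-\mathbf 1\{\ell=0\}\big)^2c^\ell . \tag{5}
$$

The product in (3) is the coefficient of $x^\ell$ in $(1-x)^{-j}$. Hence, for complex $|x|<1$,
$$
\sum_{\ell\ge0}\big(q(\ell)-\mathbf 1\{\ell=0\}\big)x^\ell=-\Big(1-\frac{1-c}{1-x}\Big)^k=-\Big(\frac{c-x}{1-x}\Big)^k .
$$
On the circle $|x|=\sqrt c$ we have $|c-x|=|x|\,|\bar x-1|=\sqrt c\,|1-x|$. The function above therefore has constant modulus $c^{k/2}$ there. By Parseval's identity, the right side of (5) equals $c^k$. ∎

**Lemma 10 (One query).** For every fixed query and every $P\in\mathcal P$, $\;\mathbb E|\hat\theta-W_P\phi|\le\sigma$. The estimate uses at most $\varepsilon^{-2}(8MB/\sigma)^{20\Lambda}$ users.

*Proof.* We bound three errors. The final clipping can only reduce their sum.

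*Extrapolation.* Lemma 9 and the choice of $k$ give $\mathbb E|P^r\Psi_D-W_P\phi|\le c^{k/2}\le\sigma/2$.

*Boxes.* The density $v=dP/d\nu$ satisfies $v=B\int_0^1\mathbf 1\{v>Bt\}\,dt$. So the density of $P^r$ is $B^r$ times an average of indicators of boxes. For the final residual $R$ this gives $|P^rR|\le B^r\rho$, that is,
$$
\Big|(4M)^{-k}P^r\Psi_D-\rho\sum_ts_t\prod_iP(A_{t,i})\Big|\le B^r\rho .
$$

*Privatization.* Given $D$, each report is unbiased with variance at most $1/4+2/\varepsilon^2\le3/\varepsilon^2$. Hence $\mathbb E|\hat P(A_{t,i})-P(A_{t,i})|\le\rho^2/r$. Each product of $r$ numbers in $[0,1]$ then has mean error at most $\rho^2$. There are at most $\rho^{-2}$ boxes, so $\rho\sum_ts_t\prod_i\hat P(A_{t,i})$ has mean error at most $\rho$.

The total is at most $\sigma/2+(4M)^k(B^r+1)\rho\le\sigma$.

Since $4MB\ge16$, the number of users is at most
$$
4r^3\rho^{-6}\varepsilon^{-2}\le(4MB)^{7r}\sigma^{-6}\varepsilon^{-2}.
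$$
From $r\le2+2\log(2/\sigma)/\log(M/m)$ we get $(4MB)^{7r}\le(4MB)^{14}(2/\sigma)^{14\Lambda}$. The stated count follows because $\Lambda\ge1$. ∎

*Proof of Theorem 2.* Reserve a separate group of users for each of the $T$ queries. Lemma 10 gives the number of users.

Define the ideal run with the same algorithm seed and the same rounding variables $\xi_t$, but answer its $t$-th query $\phi_t$ by $\tau\lfloor W_P\phi_t/\tau+\xi_t\rfloor$. This answer is within $\tau$ of the value. The query $\phi_t$ is a function of $P$, the algorithm seed, and $\xi_1,\dots,\xi_{t-1}$. It is therefore independent of $D$, of the records and noise of group $t$, and of $\xi_t$.

Let $\hat\theta_t$ be the estimate that $D$ and group $t$ would produce for this ideal query. By Lemma 10, $\mathbb E|\hat\theta_t-W_P\phi_t|\le\sigma$. For fixed reals $x,x'$, the probability that $\lfloor x+\xi_t\rfloor\ne\lfloor x'+\xi_t\rfloor$ is at most $|x-x'|$. As $\xi_t$ is independent of $(\phi_t,\hat\theta_t)$, the roundings of $\hat\theta_t$ and $W_P\phi_t$ differ with probability at most $\sigma/\tau=\beta/T$.

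With probability at least $1-\beta$ they agree for all $t$. On that event, induction on $t$ shows that the real run equals the ideal run. ∎

### A.3 Proofs of Theorem 3 and Corollary 4

*Proof of Theorem 3.* Algorithm 1 asks at most $T=T_0(S+2)$ queries, which is polynomial in $mB/\delta$. Apply Theorem 2 with $\beta=\delta/2$. For a suitable $C$, there are enough users. It remains to show that the ideal run succeeds with probability at least $1-\delta/2$. In that run the true $P$ is never removed from $\mathcal V$.

*Step 1: each stage is likely to ask an informative query.* Call $\phi$ informative if $|(W_P-W_\mu)\phi|>3\tau=\delta/4$. The definitions give
$$
\int W_P\phi^z\,dP(z)=W_P\phi_1,\qquad\int W_\mu\phi^z\,dP(z)=W_P\phi_2,\qquad W_\mu\phi_2=(W_\mu^-\otimes\bar P)(E).
$$
Hence
$$
\delta<W_\mu(E)-(W_\mu^-\otimes\bar P)(E)=(W_\mu-W_P)\phi_1+\int(W_P-W_\mu)\phi^z\,dP(z)+(W_P-W_\mu)\phi_2 .
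$$
If neither $\phi_1$ nor $\phi_2$ is informative, the integral exceeds $\delta/2$. The set of $z$ with $\phi^z$ informative then has $P$-measure at least $\delta/4$, and so $\nu$-measure at least $\delta/(4B)$. Given the past, all $S$ points miss it with probability at most $\delta/(2T_0)$. Thus, with probability at least $1-\delta/2$, every stage asks an informative query. We work on this event.

*Step 2: the potential grows.* Suppose a stage turns $\mathcal V$ into $\mathcal V'$, and let $\mu'$ be any bad prior on $\mathcal V'$. For the informative query $\phi$, every $P'\in\mathcal V'$ has $|(W_{P'}-W_P)\phi|\le2\tau$. Therefore $\mathrm{TV}(W_{\mu'},W_\mu)\ge\tau$.

The regret is an infimum of linear functions of the prior, so it is concave. Hence $\mu''=(\mu+\mu')/2$ is a bad prior on $\mathcal V$. By Pinsker's inequality,
$$
\mathrm{KL}(W_{\mu'}\|W_\nu)+\mathrm{KL}(W_\mu\|W_\nu)-2\,\mathrm{KL}(W_{\mu''}\|W_\nu)
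=\mathrm{KL}(W_{\mu'}\|W_{\mu''})+\mathrm{KL}(W_\mu\|W_{\mu''})\ge\tau^2 .
$$
The choice of $\mu$ now gives $\mathrm{KL}(W_{\mu'}\|W_\nu)\ge\Phi(\mathcal V)+\tau^2/2$. So $\Phi(\mathcal V')\ge\Phi(\mathcal V)+\tau^2/2$.

Every prior satisfies $W_\mu\le B^{m+2}W_\nu$. Thus $0\le\Phi\le(m+2)\log B$ as long as a bad prior exists. By the choice of $T_0$, the final $\mathcal V$ carries no bad prior.

*Step 3: a good classifier exists.* The classifiers form a convex, weak* compact subset of $L_\infty(\nu_X)$. Each $\mathcal E_{P'}$ is affine and weak* continuous on it. We use the minimax theorem (Sion, 1958): min and max can be exchanged for a function that is affine and continuous in each variable on a product of compact convex sets. For each finite $F\subseteq\mathcal V$ it gives
$$
\min_f\max_{P'\in F}\mathcal E_{P'}(f)=\max_{\mu\text{ on }F}\Delta(\mu)\le\omega(m,\delta).
$$
The compact sets $\{f:\mathcal E_{P'}(f)\le\omega(m,\delta)\}$, $P'\in\mathcal V$, therefore have the finite intersection property. The algorithm outputs a point of their intersection, and $P\in\mathcal V$. ∎

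*Proof of Corollary 4.* For part 1, add users so that $N\ge d$, and apply Theorem 1 with $\delta=N^{-2}$. For parts 2 and 3, decrease $\delta$ so that $\delta\le1/d$, and apply Theorem 3. In part 2, $\Lambda=O(\log^2d)$. In part 3, $\Lambda=O(1+1/\xi)$. ∎

### A.4 Proof of Theorem 5

Write $B=2^b$, $\ell=jb-1$, and $K=2n_Q$. The model is indexed by secrets $s_1,\dots,s_K\in\mathbb F_2^\ell$. A record consists of a uniform block index $a\le K$, independent uniform vectors $t_1,\dots,t_b\in\mathbb F_2^\ell$, and the bits $\langle s_a,t_i\rangle$. The last bit is the label. The density with respect to the uniform law is at most $B$, and the Bayes risk is zero.

*The modulus.* Let $F_a$ be the event that, among $m$ records, the vectors in block $a$ span $\mathbb F_2^\ell$. Its probability $\kappa$ depends neither on $a$ nor on the secrets. The block receives exactly $j$ records with probability at least $\frac12(m/(jK))^j$. Their $\ell+1$ vectors span with probability at least $1/2$, by a union bound over hyperplanes. Since $2j\le n_Q/m$, we get $\kappa\ge\frac14(m/n_Q)^{2j}$.

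Let $a'$ be the block of the last record. Consider the event that $F_{a'}$ holds for the first $m$ records and that the last label disagrees with the secret they determine. It has probability zero under $W_\mu$. Under $W_\mu^-\otimes\bar P$, it has probability at least $\kappa\mathcal R^*_{\bar P}=\kappa\Delta(\mu)$, because in each block no predictor beats the Bayes rule of $\bar P$. Thus $G_\mu(m)\ge\kappa\Delta(\mu)$, and
$$
\omega(m,\delta)\le\delta/\kappa\le4(m/n_Q)^j\le4\cdot8^{-4}<10^{-3}.
$$

*The risk.* Draw the secrets independently and uniformly. Condition on $D$ and on the secrets of the blocks that occur in $D$. The other secrets, at least half of all, remain independent and uniform. Call this prior $\mu'$. With $D$ fixed, the protocol is one without public data.

Take two records. If their $2b$ vectors are linearly independent, then given the blocks and vectors, their bits have the same law under $\mathbb E_{\mu'}P^2$ and $\bar P^2$. So
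$$
G_{\mu'}(0)\le2^{2b-\ell}=2B^{2-j}\le2B^{-j/2}.
$$
With probability at least $1/4$, a single record lies in an unseen block and has linearly independent vectors. Under $\bar P$, its label is then a fair coin given its features. So $\Delta(\mu')\ge1/8$.

Theorem 1 with no public data gives $\mathfrak R\ge1/8-21(2NB^{-j/2})^{1/2}\ge1/10$ for $1\le N\le10^{-7}B^{j/2}$. Finally, $\log B\ge\frac12\log(4n_QB)$ implies $B^{j/2}\ge\delta^{-\Lambda/12}$. ∎

### A.5 Proof of Corollary 6

Run Theorem 3 for each candidate, with the same $D$ and disjoint users, to obtain $\hat f_1,\dots,\hat f_H$. For $h$ as in the statement, the law of $D$ is within $\delta$ of $(P\Gamma_h)^{n_Q}$ in total variation. Hence $\mathbb E\,\mathcal E_P(\hat f_h)\le\omega_h(m,\delta)+2\delta$.

For each candidate, let $\lceil12H^2/(\delta\varepsilon)^2\rceil$ new users report its loss with Laplace noise of scale $1/\varepsilon$. Each risk estimate has mean absolute error at most $\delta/(2H)$. Selecting the smallest estimate adds at most twice the largest error to the risk, which is at most $\delta$ in expectation. ∎

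### A.6 Proof of Proposition 7

For part 1, the triangle inequality gives
$$
\mathrm{TV}(\mathbb E_\mu P^m,\bar P^m)\le\sum_{i=1}^{m-1}\mathrm{TV}\big(\mathbb E_\mu P^{i+1},(\mathbb E_\mu P^i)\otimes\bar P\big).
$$
Each term compares marginals of $W_\mu$ and $W_\mu^-\otimes\bar P$, so it is at most $G_\mu(m)$. The other inequality follows by inserting $\bar P^{m+2}$ between $W_\mu$ and $W_\mu^-\otimes\bar P$.

For part 2, let $b$ denote the worst-case bias, and take $\mu$ with $G_\mu(m)\le\delta$. Put $\bar\eta=\mathbb E_\mu\eta_P$ and $v^2=\mathbb E_\mu\|\eta_P-\bar\eta\|^2$, with norms and inner products in $L_2(P_X)$. Since $t\mapsto\min(t,1-t)$ is $1$-Lipschitz, $\Delta(\mu)\le v$.

The function $\hat\eta(x')(y'-\bar\eta(x'))$ is bounded by $V$ and has mean zero under $W_\mu^-\otimes\bar P$. Its mean under $W_\mu$ is $\mathbb E_\mu\langle\mathbb E\hat\eta,\eta_P-\bar\eta\rangle$, which is thus at most $2V\delta$. Therefore
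$$
v^2=\mathbb E_\mu\langle\eta_P,\eta_P-\bar\eta\rangle\le2V\delta+bv,
$$
and $v\le b+\sqrt{2V\delta}$. ∎

### A.7 Proof of Proposition 8

Represent targets by $\pm1$-valued functions $g$. Consider a prior invariant under $g\mapsto-g$, so that $\Delta(\mu)=1/2$. With $n=n_Q+1$,
$$
2G_\mu(n_Q)=\mathbb E_{X_1,\dots,X_n,X'}\sum_{y\in\{\pm1\}^n}\Big|\mathbb E_\mu\, g(X')\prod_{i}\mathbf 1\{g(X_i)=y_i\}\Big| .
$$
Let $g,g'$ be independent draws from $\mu$, and let $\chi=\mathbb E_X\,g(X)g'(X)$. They agree at a random point with probability $(1+\chi)/2$. The Cauchy–Schwarz inequality therefore gives
$$
4G_\mu(n_Q)^2\le\mathbb E[\chi(1+\chi)^n]\le\mathbb E[\mathbf 1\{\chi>0\}e^{n\chi}]. \tag{6}
$$

Fix an integer $j>4a+4$. The first $p-j$ features split the cube into $K=d/2^j$ blocks. There are $F=\binom{d/2}j\ge d^{j/2}$ parities of $j$ of the last $d/2$ features, for large $d$. Distinct parities are orthogonal on each block.

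*Part 1.* In each block, choose an independent uniform parity and sign. This is a tree of depth $p$. The number $L$ of blocks in which $g$ and $g'$ use the same parity is $\mathrm{Bin}(K,1/F)$, and $\chi\le L/K$. For $n\le K\log d$, the right side of (6) is at most
$$
(1+e^{n/K}/F)^K-1\le2d^{2-j/2}.
$$

*Part 2.* Choose one uniform parity for all blocks, with independent signs. This is an oblivious tree of depth $p$. Now $\chi=0$ unless the two parities coincide, in which case $\chi$ is a mean of $K$ independent signs. For $n\le\sqrt{2K\log d}$, the right side of (6) is at most $F^{-1}e^{n^2/(2K)}\le d^{1-j/2}$.

In both cases $G_\mu(n_Q)\le d^{1-j/4}=o(d^{-a})$. Theorem 1 gives $\mathfrak R\ge1/2-o(1)$.

*Part 3.* Let $\Delta(\mu)=\mathcal R^*_{\bar P}>\alpha$, and put $h=m/2$, which is at most $d$ for large $d$. Fix $p$ distinct features. They define $d$ cells of equal mass. Under $\bar P$, the minority label of a cell has mass at most $1/(2d)$, and the majority label has mass at least $1/(2d)$. The total minority mass exceeds $\alpha$.

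Draw $m$ records from $\bar P$. While fewer than $\alpha d$ cells contain a minority record, the next record creates a new such cell with probability at least $\alpha/2$. By a Chernoff bound, the first $h$ records create at least $\alpha h/4$ such cells, except with probability $e^{-\alpha h/16}$. Given this, the last $h$ records put no majority record in any of them with probability at most $e^{-\alpha h^2/(8d)}\le e^{-2p^2}$.

By a union bound over feature sets, the sample is consistent with some oblivious tree of depth $p$ with probability at most
$$
d^p\big(e^{-\alpha h/16}+e^{-2p^2}\big)\le1/2 .
$$
Under $\mathbb E_\mu P^m$ it is always consistent. Proposition 7 then gives $G_\mu(m)\ge1/(2m)>1/(3m)$. ∎
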